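\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Cloc}{C_{\mathrm{loc}}}
\newcommand{\rstop}{r_{\mathrm{stop}}}
\newcommand{\rtr}{r_{\mathrm{tr}}}
\newcommand{\tstop}{\tau_{\mathrm{stop}}}
\newcommand{\ttr}{\tau_{\mathrm{tr}}}
\newcommand{\Xstop}{X_{\mathrm{stop}}}
\newcommand{\Zstop}{Z_{\mathrm{stop}}}
\newcommand{\Ztr}{Z_{\mathrm{tr}}}
\newcommand{\dstop}{\delta_{\mathrm{stop}}}
\newcommand{\dnoise}{\delta_{\mathrm{noise}}}
\newcommand{\dcov}{\delta_{\mathrm{cov}}}
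\newcommand{\epois}{\epsilon_{\mathrm{Pois}}}
\newcommand{\einit}{\epsilon_{\mathrm{init}}}

\title{Short Proofs of Convergence and Coverage\\ for Denoising Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser trained without a noise label generates samples by gradient ascent on one log density. Zhou, Zhang and Wright proved that this ascent almost surely ends within $O(m\smin^2/\tau)$ of the data manifold, and that its stopped outputs retain the probabilities of data regions up to explicit errors. We give simpler proofs of both theorems, with the same constants, for empirical and population objectives at once. For convergence, we replace the stable manifold theorem by one observation: near a nondegenerate critical point, the squared distance between two trajectories is convex in time. For coverage, we replace a randomly marked trajectory, its occupation density and a coupling by one inequality: the Laplacian of the density has nonnegative integral over every backward-invariant set. Beyond basic analysis, we use only the \L{}ojasiewicz inequality and standard properties of nearest-point projection, as the original proofs also do.
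\end{abstract}

\section{Introduction and Background}

Score-based generators learn from data corrupted at many noise levels \citep{song2019}. When the level is hidden from the network, the regression target is the score of a single multi-scale Gaussian mixture $p$, and sampling follows the autonomous flow $\dot x=\nabla\log p(x)$. The main result of \citet{zzw2026} explains why this flow is a generator. It has two parts. Their Theorem~2.1 gives \emph{fidelity}: trajectories converge, almost surely to points near the data manifold. Their Theorem~3.1 gives \emph{diversity}: each region receives at least the reference probability of its interior, up to explicit errors.

Each of the original proofs passes through an auxiliary object that does not appear in the statement. This suggests a question:
\begin{quote}
\centering
\emph{Can fidelity and diversity be read directly from the ascent flow?}
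\end{quote}

\textbf{Fidelity without stable manifolds.}
The original proof rules out distant limits with the stable manifold theorem. We differentiate the flow equation once more instead. With $f=\log p$ and $V=\frac12\|\nabla f\|^2$, every trajectory solves $\ddot x=\nabla V(x)$. Near a nondegenerate critical point $V$ is convex, even if the point is a saddle of $f$. The squared distance between two trajectories trapped there is then convex and bounded, so it cannot increase. Two points separated along an unstable direction do move apart, so at most one of them is trapped. By Fubini's theorem, the trapped set has zero volume.

\textbf{Diversity without marked trajectories.}
The original proof splits an error term between a source and a sink, and marks each trajectory at a random time whose rate depends on the sink. It identifies the occupation density of the killed flow, derives the law of the mark, and couples the mark to a reference data point. The theorem, however, needs only the probability that a trajectory \emph{visits} a given set. The starting points that do so form a set $W$ which shrinks under the backward flow. Its $p$-mass therefore decreases, and the initial rate of decrease is $\int_W\Delta p$. The sign of this integral gives the required probability bound.

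\textbf{Relation to prior work.}
The theorems and the source--sink balance are due to \citet{zzw2026}. So are the three geometric estimates that determine the constants (Lemmas~\ref{lem:inward}, \ref{lem:retention} and~\ref{lem:gauss}), which we reprove along their lines. Like them, we obtain the existence of limits from the classical argument of \L{}ojasiewicz \citep{loj1965,absil2005}. For finite mixtures one could instead use the finiteness of the critical set \citep{wang2026,okuno2026,amendola2026}, but that result rests on transcendence theory and does not cover population objectives.

Saddle avoidance is usually proved through invariant manifolds \citep{lee2016,panageas2017}, and we keep the countable covering step of that literature. A recent paper on Kuramoto networks \citep[Section~10]{kuramoto2026} already avoids invariant manifolds by comparing trapped trajectories and applying Fubini's theorem along lines. Its comparison uses an auxiliary function built from a shifted Jacobian. Lemma~\ref{lem:saddle} has the same outline but needs only the Euclidean distance, with no spectral shift or perturbation estimate. Convexity of distances for $\ddot x=\nabla V(x)$ is classical; \citet{bcd2018} use it when $\|\nabla f\|^2$ is globally convex. Here it is applied locally, at a saddle.

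The Liouville identity behind Lemma~\ref{lem:basin} also underlies the density criteria for convergence and reachability of \citet{rantzer2001} and \citet{prajna2007}. Poisson flow and Beckmann transport balance flux over bundles of trajectories that end on a singular sink \citep{xu2022,btm2026}. In the present problem the sink is smooth and trajectories pass through it, so we use a one-sided balance.

Our contributions are the following.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=1pt]
\item \textbf{A simpler proof of manifold convergence.} A convexity argument removes the stable manifold theorem. A small variant also removes the hypothesis of nonsingular Hessians.
\item \textbf{A simpler proof of regional coverage.} One inequality for backward-invariant sets removes the marks, the occupation density and the coupling. The resulting bound needs no assumption on distant critical points.
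\end{itemize}

\section{The Ascent Flow and Manifold Convergence}
\label{sec:convergence}

We follow the notation of \citet{zzw2026}, but write the mixture as an integral so that one proof covers both of their objectives.

\subsection{One objective for empirical and population data}

Let $\M\subset\R^d$ be a compact embedded $C^2$ manifold without boundary, of dimension $1\le m<d$, codimension $c=d-m$ and reach at least $\tau>0$. Write $r(x)=\operatorname{dist}(x,\M)$. When $r(x)<\tau$, the nearest point $z_x=\Pi(x)$ is unique; if also $r(x)>0$, put $u_x=(x-z_x)/r(x)$.

Fix $0<\smin\le\smax$ and a probability measure $\Lambda$ on $\M\times[\smin,\smax]$, and set
\begin{equation}
p(x)=\int\mathcal N(x;\mu,\sigma^2I)\,\Lambda(d\mu,d\sigma),\qquad f=\log p.
\end{equation}
The empirical objective $p_{MN}$ arises when $\Lambda$ gives each center--scale pair $(\mu_j,\sigma_i)$ mass proportional to $\sigma_i^2$. The population objective arises when $\Lambda\propto\sigma^2Q(d\mu)\pi(d\sigma)$, for a data law $Q$ and a scale law $\pi$.

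Let $w_x\propto\mathcal N(x;\mu,\sigma^2I)\Lambda$ be the posterior law of $(\mu,\sigma)$, and define
\[
\beta=\mathbb E_{w_x}\sigma^{-2},\qquad
\widetilde w_x=\frac{\sigma^{-2}}{\beta}\,w_x,\qquad
\bar\mu=\mathbb E_{\widetilde w_x}\mu,\qquad
C_x=\operatorname{Cov}_{w_x}\!\Big(\frac{\mu-x}{\sigma^2}\Big).
\]
Differentiating under the integral gives
\begin{equation}
\nabla f=\beta(\bar\mu-x),\qquad \nabla^2f=C_x-\beta I,\qquad \smax^{-2}\le\beta\le\smin^{-2}.
\label{eq:score}
\end{equation}
The field $\nabla f$ is smooth and grows at most linearly. Hence $\dot x=\nabla f(x)$ generates a flow of diffeomorphisms $\phi_t$ of $\R^d$, for all $t\in\R$.

The initial point has a law $\nu$ carried by a nonempty compact set $K$. Since $f$ is nondecreasing along the flow and $p$ vanishes at infinity, trajectories from $K$ remain in the compact set $\Omega=\{p\ge\min_Kp\}$.

\subsection{Convex distances exclude distant limits}

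Choose $0<r_0<\tau$ and $\Cloc>0$, and put
\[
\omega(r)=\sqrt{\Cloc m}\,\max\Big\{\smin,\frac r{\sqrt c}\Big\},\quad
\varepsilon_0=\frac{\Cloc m\smin^2}{2\tau},\quad
r_{\min}=\smin\sqrt c,\quad
\kappa_0=\frac{\Cloc mr_0}{2c\tau}.
\]
Throughout, we assume $\kappa_0<1$, $\varepsilon_0<\min\{r_{\min},r_0\}$, and the localization bound
\begin{equation}
\mathbb E_{\widetilde w_x}\|\mu-z_x\|^2\le\omega(r(x))^2
\qquad\text{for }x\in\Omega,\ 0<r(x)<r_0.
\label{eq:loc}
\end{equation}
Call a critical point $x\in\Omega$ \emph{off-tube} if $r(x)\ge r_0$. The off-tube condition asks for constants $0<\alpha_d\le1$ and $0<R_d<\alpha_dd$ such that, at each such point,
\begin{equation}
\operatorname{tr}C_x\ge\alpha_dd\,\beta(x),\qquad
\operatorname{tr}C_x\le R_d\,\lambda_{\max}(C_x).
\label{eq:off}
\end{equation}
These are the original hypotheses, except that we omit the condition $r_0\le\smax\sqrt c$, which is not needed.

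\begin{theorem}[Manifold convergence; {\citealp[Theorem~2.1]{zzw2026}}]
\label{thm:convergence}
Assume \eqref{eq:loc} and \eqref{eq:off}. Then each trajectory from $K$ converges to a critical point $x_\infty$. All local maximizers in $\Omega$, and all global maximizers, lie within distance $\varepsilon_0$ of $\M$. If moreover $\nabla^2f$ is nonsingular at the off-tube critical points and $\nu$ is absolutely continuous, then
\begin{equation}
\operatorname{dist}(x_\infty,\M)\le\varepsilon_0=\frac{\Cloc m}{2\tau}\smin^2
\qquad\nu\text{-almost surely}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convergence}. Localization leaves no critical point with $\varepsilon_0<r<r_0$, and \eqref{eq:off} makes the off-tube critical points unstable. Convexity of distances then shows that almost no trajectory converges to one of them.

\section{Diversity and Regional Coverage}
\label{sec:coverage}

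Now let $\M$ be connected, with intrinsic distance $d_\M$ and a reference probability measure $Q$. For Borel $U\subseteq\M$, write $U^{-\delta}=\{z\in\M:d_\M(z,\M\setminus U)>\delta\}$. This subset of $U$ is open in $\M$.

\paragraph{Stopped outputs and their resolution.}
Fix radii $\varepsilon_0<\rstop<r_{\min}<\rtr<r_0$. Let $\ttr$ and $\tstop$ be the first times at which $r\le\rtr$ and $r\le\rstop$. Set $\Xstop=x(\tstop)$, $\Zstop=\Pi(\Xstop)$ and $\Ztr=\Pi(x(\ttr))$. Events involving these points are understood to include $\tstop<\infty$. Define
\begin{equation}
\dstop=\frac{\sqrt{\Cloc m}}{1-\rtr/\tau}
\left[\smin\log\frac{r_{\min}-\varepsilon_0}{\rstop-\varepsilon_0}
+\frac{\rtr-r_{\min}}{(1-\kappa_0)\sqrt c}\right].
\label{eq:dstop}
\end{equation}
Given $\zeta\in(0,1)$, choose $a_d,a_m,b_c$ so that, for standard Gaussian vectors $G_k\in\R^k$, each of the events $\|G_d\|\ge a_d$, $\|G_m\|\ge a_m$ and $\|G_c\|\le b_c$ has probability $\zeta/3$. We require
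\begin{equation}
\smin a_d\le\rtr,\qquad \rstop<\smin b_c-\frac{\dnoise^2}{2\tau},
\qquad\text{where }\ \dnoise=\frac{\smin a_m}{1-\smin a_d/\tau}.
\label{eq:band}
\end{equation}
The coverage resolution is $\dcov=\dnoise+\dstop$.

\paragraph{The source--sink balance bounds visiting probabilities.}
Let $p^Q_\sigma=Q*\mathcal N(0,\sigma^2I)$, viewed both as a density and as a measure. For the grid $\sigma_i=\smin e^{(i-1)h}$, put $A_N=h\sum_i\sigma_i^2$, and define the residual $\mathcal R_N$ by
\begin{equation}
A_N\Delta p=p^Q_{\smax}-p^Q_{\smin}+\mathcal R_N.
\label{eq:balance}
\end{equation}
The two probability errors are $\epois=\frac12\|\mathcal R_N\|_1$ and $\einit=\sup_E|\nu(E)-p^Q_{\smax}(E)|$, the supremum being over Borel sets. The grid matters for the size of $\epois$, but the proof works for any constant $A_N>0$.

If $W$ is the set of starting points whose trajectories visit an open set $B$, then $\int_W\Delta p\ge0$. Integrating \eqref{eq:balance} over $W\supseteq B$ therefore gives
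\begin{equation}
\mathbb P_\nu[\,x(t)\in B\text{ for some }t\ge0\,]\ \ge\ p^Q_{\smin}(B)-\epois-\einit.
\label{eq:visit}
\end{equation}
We apply this to the part of the band $\rstop<r<\rtr$ that lies over $U^{-\dstop}$.

\begin{theorem}[Regional coverage; {\citealp[Theorem~3.1]{zzw2026}}]
\label{thm:coverage}
Assume \eqref{eq:loc} and \eqref{eq:band}. Then every Borel set $U\subseteq\M$ satisfies
\begin{equation}
\mathbb P_\nu[\Ztr\in U,\ \Zstop\in U]\ \ge\ (1-\zeta)\,Q(U^{-\dcov})-\epois-\einit.
\label{eq:coverage}
\end{equation}
If all the hypotheses of Theorem~\ref{thm:convergence} hold, then also $\tstop<\infty$ and $r(\Xstop)\le\rstop$ almost surely.
\end{theorem}

The proof, including that of \eqref{eq:visit}, is in Appendix~\ref{app:coverage}.

\begin{remark}[Population objectives]
\label{rem:population}
Because $\Lambda$ is arbitrary, the two theorems include the population versions in Remark~3.3 of \citet{zzw2026}. The Wasserstein estimate behind that remark, originally obtained from the marked coupling, follows from \eqref{eq:coverage} itself (Appendix~\ref{app:wasserstein}).
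\end{remark}

\section{Conclusion}

Both guarantees follow from a quantity that cannot increase. For fidelity it is the distance between two trajectories trapped near a saddle. For diversity it is the $p$-mass of a backward-invariant set under the backward flow. Combined with the original geometric estimates and the \L{}ojasiewicz inequality, these facts prove both theorems in full. We have not revisited the other results of \citet{zzw2026}, such as the affine non-memorization construction and penalty guidance.

\appendix
\numberwithin{equation}{section}

\section{Proof of Manifold Convergence}
\label{app:convergence}

\subsection{Two classical inputs}

\paragraph{The gradient inequality.}
If $f$ is real analytic near $\bar x$, there are a ball $D$ centered at $\bar x$ and constants $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}
|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|\qquad(x\in D)
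\label{eq:loj}
\end{equation}
\citep{loj1965,absil2005}. Our $f$ is analytic, since $p$ is positive and is an integral of entire functions over a compact parameter set.

\paragraph{Nearest-point projection.}
On $\{r<\tau\}$ the map $\Pi$ is $C^1$, the vector $x-z_x$ is normal to $\M$ at $z_x$, and $\nabla r=u_x$ off $\M$. Also $\Pi(z+n)=z$ whenever $n$ is normal at $z$ and $\|n\|<\tau$. Finally, if $P_z$ is the orthogonal projector onto the normal space at $z$, then
\begin{equation}
\|P_z(\mu-z)\|\le\frac{\|\mu-z\|^2}{2\tau}\quad(z,\mu\in\M),\qquad
\|D\Pi(x)\|\le\frac1{1-r(x)/\tau}.
\label{eq:reach}
\end{equation}
See \citet[Theorem~4.8]{federer1959} and, for the regularity of $\Pi$, \citet[Theorem~2]{leobacher2021}.

\subsection{Existence of limits and attraction to the manifold}

\begin{lemma}[Existence of limits]
\label{lem:limit}
Every trajectory converges to a critical point of $f$.
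\end{lemma}
\begin{proof}
The trajectory stays in a compact superlevel set, so it has an accumulation point $\bar x$, and $e(t)=f(\bar x)-f(x(t))$ decreases to $0$. Since $\dot e=-\|\dot x\|^2$, the trajectory is eventually constant if $e$ ever vanishes. Otherwise \eqref{eq:loj} gives, while $x(t)\in D$,
\[
\|\dot x\|=\frac{-\dot e}{\|\nabla f\|}\le-\frac C{1-\theta}\,\frac d{dt}e^{1-\theta}.
\]
Take $t_0$ such that $\|x(t_0)-\bar x\|+Ce(t_0)^{1-\theta}/(1-\theta)$ is less than the radius of $D$. After $t_0$ the trajectory cannot leave $D$ and has finite length, so it converges to $\bar x$. The limit is fixed by the flow, hence critical.
\end{proof}

Put $g(r)=r-\varepsilon_0$ for $r\le r_{\min}$, and $g(r)=(1-\kappa_0)r$ for $r>r_{\min}$.

\begin{lemma}[Inward pull]
\label{lem:inward}
Assume \eqref{eq:loc}. If $x\in\Omega$ and $\varepsilon_0<r(x)<r_0$, then $\langle u_x,\nabla f(x)\rangle\le-\beta(x)\,g(r(x))<0$.
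\end{lemma}
\begin{proof}
By \eqref{eq:score}, \eqref{eq:reach} and \eqref{eq:loc},
\[
\langle u_x,\nabla f\rangle
=\beta\big(\mathbb E_{\widetilde w_x}\langle u_x,\mu-z_x\rangle-r\big)
\le\beta\Big(\frac{\omega(r)^2}{2\tau}-r\Big).
\]
The term $\omega(r)^2/(2\tau)$ equals $\varepsilon_0$ for $r\le r_{\min}$, and equals $\kappa_0r^2/r_0\le\kappa_0r$ otherwise.
\end{proof}

\subsection{Saddle avoidance by convexity}

\begin{lemma}[Saddles attract a null set]
\label{lem:saddle}
Let $\Sigma$ be the set of critical points at which $\nabla^2f$ is nonsingular and has a positive eigenvalue. The starting points whose trajectories converge to a point of $\Sigma$ form a Lebesgue null set.
\end{lemma}
\begin{proof}
\textbf{Trapped trajectories cannot separate.}
Put $V=\frac12\|\nabla f\|^2$. Every trajectory satisfies $\ddot x=\nabla^2f\,\nabla f=\nabla V(x)$. At $x_*\in\Sigma$, with $H=\nabla^2f(x_*)$, we have $\nabla^2V(x_*)=H^2\succ0$. Choose $v$ with $v^\top Hv>0$, and a closed ball $D$ centered at $x_*$ on which $V$ is convex and $v^\top\nabla^2f\,v>0$. Let $T$ be the closed set of points whose forward trajectories stay in $D$.

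For $x,y\in T$, the difference $\xi(t)=\phi_t(y)-\phi_t(x)$ satisfies
\[
\frac12\frac{d^2}{dt^2}\|\xi\|^2
=\|\dot\xi\|^2+\big\langle\xi,\nabla V(\phi_t(y))-\nabla V(\phi_t(x))\big\rangle\ge0.
\]
A bounded convex function on $[0,\infty)$ is nonincreasing. Differentiating $\|\xi\|^2$ at $t=0$ thus gives
\[
\langle y-x,\nabla f(y)-\nabla f(x)\rangle\le0.
\]
If $y-x$ were a nonzero multiple of $v$, the left side would be positive, because $f$ is strictly convex on $[x,y]$. So $T$ meets each line parallel to $v$ at most once, and $T$ is null by Fubini's theorem.

\textbf{From local to global.}
The interiors of countably many such balls $D_k$ cover $\Sigma$. A trajectory converging to a point of $\Sigma$ eventually stays in some $D_k$, so it starts in $\bigcup_{k,n\in\mathbb N}\phi_{-n}(T_k)$. This union is null, since diffeomorphisms preserve null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
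By Lemma~\ref{lem:limit}, each trajectory from $K$ converges to a critical point in $\Omega$. By Lemma~\ref{lem:inward}, a critical point in $\Omega$ either has $r\le\varepsilon_0$ or is off-tube. In the second case, \eqref{eq:score} and \eqref{eq:off} give
\[
\lambda_{\max}(\nabla^2f)=\lambda_{\max}(C_x)-\beta\ge(\alpha_dd/R_d-1)\beta>0,
\]
so the point is not a local maximizer. Global maximizers exist and lie in $\Omega$, so both claims about maximizers follow. Under the nonsingularity hypothesis, all off-tube critical points belong to $\Sigma$. Lemma~\ref{lem:saddle} and the absolute continuity of $\nu$ then give $r(x_\infty)\le\varepsilon_0$ almost surely.
\end{proof}

\begin{remark}[Singular Hessians]
The nonsingularity hypothesis can be dropped by an exponential shift, a device also used in \citet[Section~10]{kuramoto2026}. Let $v$ be a unit top eigenvector of $H$, and pick $a\in(0,\lambda_{\max}(H))$ that is not an eigenvalue. The function $V_a=V-2af+\frac12a^2\|x\|^2$ has Hessian $(H-aI)^2\succ0$ at $x_*$. Choose $D$ so that $V_a$ is convex and $v^\top\nabla^2f\,v>a$ on it. For $x,y\in T$, the function $\eta=e^{-at}\xi$ satisfies
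\[
\ddot\eta=e^{-at}\big[\nabla V_a(\phi_t(y))-\nabla V_a(\phi_t(x))\big].
\]
Hence $\|\eta\|^2$ is convex and bounded, which gives $\langle y-x,\nabla f(y)-\nabla f(x)\rangle\le a\|y-x\|^2$. Again $y-x$ cannot be a nonzero multiple of $v$, and the rest of the proof is unchanged.
\end{remark}

\section{Proof of Regional Coverage}
\label{app:coverage}

\subsection{The flux of a backward-invariant set}

\begin{lemma}[One-sided flux balance]
\label{lem:basin}
Let $W\subseteq\R^d$ be a Borel set with $\phi_{-t}(W)\subseteq W$ for all $t\ge0$. Then $\int_W\Delta p\ge0$, and consequently
\[
\nu(W)\ge p^Q_{\smin}(W)-\epois-\einit.
\]
\end{lemma}
\begin{proof}
The Gaussian kernel satisfies $\Delta\mathcal N=\sigma^{-2}(\|x-\mu\|^2/\sigma^2-d)\,\mathcal N$, so $\Delta p$ is integrable and has integral zero. Let $J_t=\det D\phi_{-t}>0$. Liouville's formula $\partial_tJ_t=-(\Delta f\circ\phi_{-t})J_t$ and the identity $\nabla\!\cdot(p\nabla f)=\Delta p$ give
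\[
\partial_t\big[(p\circ\phi_{-t})J_t\big]=-(\Delta p\circ\phi_{-t})J_t.
\]
The sets $W_t=\phi_{-t}(W)$ shrink as $t$ grows. Integrating over $[0,t]\times W$ and changing variables, we obtain
\[
0\le\int_{W\setminus W_t}p\,dx=\int_0^t\!\int_{W_s}\Delta p\,dx\,ds.
\]
The right side is at most $t\|\Delta p\|_1$ and $p>0$, so $W_t$ increases to $W$, up to a null set, as $t\downarrow0$. Divide by $t$ and let $t\downarrow0$. Dominated convergence gives $\int_W\Delta p\ge0$.

By \eqref{eq:balance}, $\mathcal R_N$ has integral zero, so $\int_W\mathcal R_N\le\epois$. Therefore
\[
0\le A_N\int_W\Delta p\le\big(\nu(W)+\einit\big)-p^Q_{\smin}(W)+\epois.\qedhere
\]
\end{proof}

\subsection{Tangential motion and Gaussian placement}

\begin{lemma}[Retention]
\label{lem:retention}
Assume \eqref{eq:loc}. If a trajectory from $K$ visits a point $y$ with $\rstop<r(y)<\rtr$, then $\tstop<\infty$, and both $\Ztr$ and $\Zstop$ lie within intrinsic distance $\dstop$ of $\Pi(y)$.
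\end{lemma}
\begin{proof}
In the band $\rstop\le r\le\rtr$, Lemma~\ref{lem:inward} gives $-\dot r\ge\beta g(r)$, which is bounded below by a positive constant. Thus neither boundary level can be crossed outward, $\tstop$ is finite, and the trajectory is in the band exactly during $[\ttr,\tstop]$. In particular it visits $y$ in this interval.

Since $\Pi$ is constant along normal segments, $D\Pi(x)(x-z_x)=0$. Jensen's inequality and \eqref{eq:loc} give $\|\bar\mu-z_x\|\le\omega(r)$. With $L=(1-\rtr/\tau)^{-1}$, \eqref{eq:reach} now yields
\[
\Big\|\frac d{dt}\Pi(x(t))\Big\|=\beta\,\|D\Pi(x)(\bar\mu-z_x)\|
\le L\beta\,\omega(r)\le L\,\frac{\omega(r)}{g(r)}\,(-\dot r).
\]
So the projected path from $\Ztr$ through $\Pi(y)$ to $\Zstop$ has length at most $L\int_{\rstop}^{\rtr}\omega/g\,dr$. Splitting the integral at $r_{\min}$ gives exactly \eqref{eq:dstop}.
\end{proof}

\begin{lemma}[Placement]
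\label{lem:gauss}
Assume \eqref{eq:band}. Let $z\in\M$ and $y=z+\smin G$ with $G\sim\mathcal N(0,I_d)$. With probability at least $1-\zeta$, we have $\rstop<r(y)<\rtr$ and $d_\M(z,\Pi(y))\le\dnoise$.
\end{lemma}
\begin{proof}
Split $G=G_T+G_N$ into its tangent and normal parts at $z$. With probability at least $1-\zeta$, we have $\|G\|<a_d$, $\|G_T\|<a_m$ and $\|G_N\|>b_c$. On this event, the segment from $z+\smin G_N$ to $y$ stays at distance less than $\smin a_d\le\rtr$ from $z$. In particular $r(y)<\rtr$. By \eqref{eq:reach}, $\Pi$ maps the segment to a curve from $z$ to $\Pi(y)$ of length at most $\dnoise$. Using \eqref{eq:reach} again,
\[
r(y)\ge\|P_z(y-\Pi(y))\|\ge\smin\|G_N\|-\|P_z(\Pi(y)-z)\|
\ge\smin b_c-\frac{\dnoise^2}{2\tau}>\rstop.\qedhere
\]
\end{proof}

\subsection{From visits to coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
The entrance times are lower semicontinuous functions of the starting point, so the events in the theorem are measurable. Define the open sets
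\[
B=\{y:\ \rstop<r(y)<\rtr,\ \Pi(y)\in U^{-\dstop}\},\qquad
W=\bigcup_{t\ge0}\phi_{-t}(B).
\]
By Lemma~\ref{lem:retention}, every trajectory from $K\cap W$ has $\Ztr\in U$ and $\Zstop\in U$. By Lemma~\ref{lem:gauss} and the triangle inequality, $\mathbb P[z+\smin G\in B]\ge1-\zeta$ for each $z\in U^{-\dcov}$. Integrating over $z\sim Q$ gives $p^Q_{\smin}(B)\ge(1-\zeta)Q(U^{-\dcov})$. Since $W$ is backward invariant and contains $B$, Lemma~\ref{lem:basin} gives
\[
\mathbb P_\nu[\Ztr\in U,\ \Zstop\in U]\ge\nu(W)\ge(1-\zeta)Q(U^{-\dcov})-\epois-\einit.
\]
Finally, under the hypotheses of Theorem~\ref{thm:convergence}, $r(x_\infty)\le\varepsilon_0<\rstop$ almost surely. Hence $\tstop<\infty$ and $r(\Xstop)\le\rstop$ almost surely.
\end{proof}

\subsection{The Wasserstein estimate}
\label{app:wasserstein}

Assume the hypotheses of both theorems, and put $\epsilon=\min\{1,\zeta+\epois+\einit\}$. Let $\psi$ be $1$-Lipschitz on $\R^d$ with $\min_\M\psi=0$. For $U=\{z\in\M:\psi(z)>t-\dcov\}$, the set $U^{-\dcov}$ contains $\{z\in\M:\psi(z)>t\}$. Thus \eqref{eq:coverage} gives
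\[
\mathbb P_\nu[\psi(\Zstop)+\dcov>t]\ge Q[\psi>t]-\epsilon.
\]
Integrate over $0\le t\le\operatorname{diam}\M$ and use $\psi(\Zstop)\le\psi(\Xstop)+\rstop$. Taking the supremum over $\psi$ in the dual formula for the Wasserstein-$1$ distance, we find that the law $P_{\Xstop}$ of the output satisfies
\[
W_1(P_{\Xstop},Q)=\sup_\psi\big(\mathbb E_Q\psi-\mathbb E\psi(\Xstop)\big)
\le\rstop+\dcov+\epsilon\operatorname{diam}\M.
\]
This is the bound in Appendix~I.3 of \citet{zzw2026}, as claimed in Remark~\ref{rem:population}.

\end{document}
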